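# A Uniformly Best Recommendation Rule for ε-Best-Arm Identification, at a Fixed Time and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the Ladder, a parameter-free rule for choosing which arm to recommend after an arbitrary bandit experiment. It draws $\max_i N_i-\min_i N_i$ additional samples, where the $N_i$ are the sample counts. For rewards in a one-parameter exponential family, its probability of $\varepsilon$-error is at most that of an oracle that reads the original data and is told $\varepsilon$ and the means up to their order. This holds on every instance, for every $\varepsilon$ and at every sample size. We give matching lower bounds on the number of additional samples. An anytime version makes any algorithm *monotone*: its probability of $\varepsilon$-error never increases with time. Applied to EB-TC$_{\varepsilon_0}$, it yields a monotone algorithm that remains asymptotically optimal at fixed confidence. In contrast, no consistent algorithm is monotone on all sub-Gaussian instances.

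## 1 Introduction

A pure exploration experiment ends with a recommendation. By then the candidates have usually been tested very unequally. The experimenter may have to choose between one that looks best after few observations and one that looks slightly worse after many. The right choice seems to depend on the unknown gaps and on how large a loss is tolerable. If the experiment can be interrupted at any moment, one would also like to know that continuing it never makes the recommendation worse.

We consider $K\ge2$ arms with mean vector $\mu$. The $s$-th pull of arm $i$ returns $X_{i,s}$. These rewards are independent, and identically distributed within each arm. After $n$ pulls, arm $i$ has count $N_{n,i}$ and reward sum $S_{n,i}$. The history $\mathcal F_n$ includes the internal randomness of the algorithm. A sampling rule chooses the next arm, and a recommendation rule is an $\mathcal F_n$-measurable arm.

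**Recommendation rules.** Common choices are the Empirical Best (EB) arm and the most played arm, and their merits depend on the sampling rule and the budget [7]. Jourdan, Degenne and Kaufmann [15] view the data produced by their sampling rule EB-TC$_{\varepsilon_0}$ as a stream serving users with different deadlines and tolerances. They bound the error of the EB arm for all times and all tolerances at once. This suggests the following question.

> Given such a stream, is there one recommendation that is best for all these users, on every instance, and that improves with time?

**Performance criteria.** Let $\Delta_i=\max_j\mu_j-\mu_i$ and $\mathcal I_\varepsilon(\mu)=\{i:\Delta_i\le\varepsilon\}$. To exclude rules that guess a label, we let every algorithm start by shuffling the arms and then forget the original labels. It thus faces a mean vector $\theta$ drawn from the uniform distribution $\Pi_\mu$ on the permutations of $\mu$.

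More generally, a prior $\Pi$ on $\theta$ is *exchangeable* if it is invariant under permutations. We write $\mathbb P_\theta$ for the law of the experiment under a fixed vector and $\mathbb P_\Pi$ for the joint law under a prior. The probability of $\varepsilon$-error of a recommendation $J$ on the instance $\mu$ is
$$\mathrm{err}(J;\mu,\varepsilon)=\mathbb P_{\Pi_\mu}\big(J\notin\mathcal I_\varepsilon(\theta)\big).$$
Its integral over $\varepsilon\ge0$ is the simple regret. We use two criteria.

- The *oracle error* $e_n^\star(\mu,\varepsilon)$ of a sampling rule is the minimum of $\mathrm{err}(\hat\imath;\mu,\varepsilon)$ over all $\mathcal F_n$-measurable arms $\hat\imath$. The minimizer may depend on $\mu$ and $\varepsilon$.
- An algorithm with recommendations $(R_n)$ is *monotone* if $n\mapsto\mathrm{err}(R_n;\mu,\varepsilon)$ is non-increasing on every instance and for every $\varepsilon\geq0$.

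**Additional notation and assumption.** Unless stated otherwise, the arms belong to one natural exponential family. An arm of mean $m$ has density $\exp(\eta(m)x-\psi(m))$ with respect to a fixed measure, where $\eta$ is increasing. Examples are Bernoulli, Poisson and unit-variance Gaussian arms. Given $\Pi$ and $\varepsilon$, we write
$$p_n(i)=\mathbb P_\Pi\big(i\notin\mathcal I_\varepsilon(\theta)\mid\mathcal F_n\big),$$
always computed by Bayes' formula. Thus $e_n^\star(\mu,\varepsilon)=\mathbb E_{\Pi_\mu}[\min_i p_n(i)]$. The average of $X_{i,1},\dots,X_{i,s}$ is $\bar X_{i,s}$.

**Equal and unequal sample sizes.** When all counts are equal, the EB arm attains the oracle error. This is the theorem of Bahadur and Goodman [2, 3], extended by Lehmann [18] and Eaton [10]. Gupta and Miescke [12] carry it over to the final choice among the survivors of an elimination procedure, which again have equal counts. With unequal counts the theorem fails [13], and an additional observation can even make the EB arm worse [19]. For sampling rules, several results rule out uniform optimality at a fixed budget [8, 11].

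**Anytime guarantees and monotonicity.** Anytime algorithms [15, 17, 21] come with error bounds that tend to zero, but these bounds do not show that the error itself decreases. Uniform sampling is monotone if the recommendation is updated only after complete rounds. We know of no such guarantee for an adaptive anytime algorithm.

In classification, Bousquet et al. [6] make any learner monotone. They pay a constant factor in the sample size and an additive $O(\sqrt{\log n/n})$ in the risk. An additive term of this size would erase the exponential decay of the error in our setting.

### 1.1 Contributions

- After any sampling rule, the Ladder matches the oracle for all instances and tolerances simultaneously (Theorem 1). This extends the Bahadur–Goodman theorem to adaptive and unequal samples.
- Its cost is exactly optimal at every Gaussian history (Theorem 2). For Bernoulli arms and static allocations, it is asymptotically optimal even if the oracle need only be matched on average over histories (Theorem 3).
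- An anytime version is monotone and matches at time $n$ the oracle of time $n/6$ (Theorem 4). A lazy variant keeps the fixed-confidence optimality of EB-TC$_{\varepsilon_0}$ (Corollary 2).
- With EB-TC$_{\varepsilon_0}$, the Ladder can improve the error exponent of the EB arm by a factor of order $\sqrt K$ (Theorem 5).
- Monotonicity and consistency are incompatible over the sub-Gaussian class (Theorem 6).

## 2 The Ladder

One could restore the Bahadur–Goodman theorem by raising all counts to the largest one, but this can take $(K-1)n$ pulls. The Ladder raises a single arm at a time.

> **Figure 1: The Ladder.**
>
> 1. **Input:** a nonempty set $A$ of arms, by default $[K]$, with their counts and sums.
> 2. List $A$ as $a_1,\dots,a_r$ by non-decreasing count. The first *holder* is $J=a_1$.
> 3. For $l=2,\dots,r$, pull $J$ until its count equals that of $a_l$. Then hold a *duel*: replace $J$ by $a_l$ if $a_l$ has the larger sum.
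> 4. **Output:** $J$.

The count of the holder climbs from the smallest count to the largest, whoever wins the duels. Started after $n$ pulls, the Ladder therefore makes exactly
$$\max_{i\in A}N_{n,i}-\min_{i\in A}N_{n,i}\le n$$
pulls. We write $D_n$ for this number when $A=[K]$. Comparing two candidates at equal sample sizes is a familiar device, used for instance in algorithm configuration [14] and in sub-sampling bandit algorithms [5].

### 2.1 Anytime version

Take a *base* algorithm with recommendations $(\hat\imath_t)$, and checkpoints $t_0<t_1<\cdots$. We maintain a recommendation $R$, initially arbitrary.

When the base algorithm has received $t_k$ rewards, we pause it and run the Ladder on a set $A_k$, using all rewards drawn so far. The **full** version takes $A_k=[K]$. The **lazy** version takes $A_k=\{R,\hat\imath_{t_k}\}$. Whenever $R$ takes part in a duel, it is replaced by the winner, so $R$ ends as the output of that Ladder.

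Rewards drawn by a Ladder are stored and handed to the base algorithm when it asks for them. The base algorithm thus behaves exactly as if it ran alone. We write $R_n$ for the value of $R$ after $n$ actual pulls and all duels that precede the next pull.

### 2.2 The EB-TC$_{\varepsilon_0}$ sampling rule

Our main example is the rule of [15], with slack $\varepsilon_0>0$. It first pulls each arm once. In each later round $t$, let $N_i$ and $\hat\mu_i$ be the current counts and empirical means. The leader $B=B_t$ is the EB arm. The challenger $C=C_t$ minimizes over $i\ne B$ the *index*
$$\frac{\hat\mu_B-\hat\mu_i+\varepsilon_0}{\sqrt{1/N_B+1/N_i}}.$$
The pulled arm $I_t\in\{B,C\}$ tracks a leader proportion $\beta_t$. This proportion is either $1/2$ or the IDS proportion $N_C/(N_B+N_C)$ of [20]. We use the following published facts.

**Lemma 1** ([15], Lemma 2, Theorem 1 and Appendix D).

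(a) *Let $d_t=\mathbf 1\{I_t=C_t\}-(1-\beta_t)$. For all $n$ and $i\ne j$, the sum of $d_t$ over the rounds $t\le n$ with $(B_t,C_t)=(i,j)$ lies in $[-1/2,1]$.*

(b) *On a 1-sub-Gaussian instance with a unique best arm, the last time $L$ at which the EB arm is not the best arm has finite expectation.*

(c) *With the GLR$_{\varepsilon_0}$ stopping time $\tau_\delta$ of [15], the algorithm is $(\varepsilon_0,\delta)$-PAC. On the instances of (b), the IDS version satisfies $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\le T_{\varepsilon_0}(\mu)$.*

Here $T_{\varepsilon_0}(\mu)$ is the characteristic time, which no $(\varepsilon_0,\delta)$-PAC algorithm can improve on Gaussian arms [9].

## 3 Fixed-time theoretical guarantees

**Theorem 1.** *Run any sampling rule for $n$ pulls, then the Ladder on an $\mathcal F_n$-measurable set $A$. For every exchangeable prior $\Pi$ and every $\varepsilon\ge0$, the output $J$ satisfies*
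$$\mathbb P_\Pi\big(J\notin\mathcal I_\varepsilon(\theta)\mid\mathcal F_n\big)\le\min_{i\in A}p_n(i).\tag{1}$$
*The same holds when $n$ is an almost surely finite stopping time. In particular, for $A=[K]$,*
$$\mathrm{err}(J;\mu,\varepsilon)\le e_n^\star(\mu,\varepsilon)\qquad\text{for all }\mu\text{ and all }\varepsilon\ge0.\tag{2}$$

The Ladder uses no prior, yet it does at least as well as the Bayes recommendation at time $n$ for every exchangeable prior. Integrating over $\varepsilon$ gives the same conclusion for the simple regret.

Any error bound proved for any recommendation rule therefore transfers to $J$ with no loss. If the sampling rule interleaves several algorithms, then $J$ is as good as the best of them on each instance and for each $\varepsilon$. If the sampling rule is stopped with an $(\varepsilon_0,\delta)$-PAC answer, then $J$ is also $(\varepsilon_0,\delta)$-PAC.

**Lower bounds.** A *completion of length $x$* is any procedure, possibly adaptive and randomized, that makes at most $x$ further pulls and outputs an arm.

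**Theorem 2.** *Consider Gaussian arms and any history of $n$ pulls. Suppose that a completion of length $x$ satisfies (1) at this history, with $A=[K]$ and $\varepsilon=0$, for all priors $\Pi_\mu$ with $\mu=(0,\Delta,\dots,\Delta)$ and $\Delta\in\mathbb Z\setminus\{0\}$. Then $x\ge D_n$.*

Thus $D_n$ is exactly the number of pulls needed for (1), whatever the data. Taking $x=0$ shows that some further sampling is unavoidable.

**Corollary 1.** *For Gaussian arms, an $\mathcal F_n$-measurable recommendation satisfying (2) exists if and only if all counts at time $n$ are almost surely equal.*

Requirement (2) is weaker than (1) because it averages over histories. For Bernoulli arms it is no cheaper.

**Theorem 3.** *Consider Bernoulli arms and deterministic counts with $N_{n,i}/n\to w_i$, where $0<w_1\le\dots\le w_K$. If completions of lengths $x_n$ satisfy (2) for all $n$, then*
$$\liminf_{n\to\infty}x_n/n\ge w_K-w_1=\lim_{n\to\infty}D_n/n.$$

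In the worst case, not knowing the instance at the time of recommendation thus costs a factor 2 in the budget. Theorem 3 does depend on the family. For two Gaussian arms and deterministic counts, the worst-case cost of (2) is $n/3+o(n)$ (Appendix C.3).

**Cost for EB-TC$_{\varepsilon_0}$.** Together, the slack and IDS prevent any arm from taking a large share of the samples.

**Proposition 1.** *For every sequence of rewards in $[0,1]$ and every $n$, EB-TC$_{\varepsilon_0}$ with IDS satisfies*
$$\max_iN_{n,i}\le\alpha n+\sqrt{6Kn},\qquad\alpha=(1+1/\varepsilon_0)\sqrt{2/K}.$$

For a fixed slack and many Bernoulli arms, the oracle is therefore matched with a vanishing fraction of additional samples once $n\gg K$.

**Key technical tool.** Write $j\succeq_n i$ if $N_{n,j}=N_{n,i}$ and $S_{n,j}\ge S_{n,i}$. This relation is reflexive and transitive. Call an adapted sequence of arms $(R_n)$ *safe* if $R_{n+1}\succeq_{n+1}R_n$ for all $n$.

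**Lemma 2.** *Fix an exchangeable prior and $\varepsilon\ge0$. If $j\succeq_ni$, then $p_n(j)\le p_n(i)$. If $(R_n)$ is safe, then $p_n(R_n)$ is a supermartingale.*

The first statement is the transposition argument behind the Bahadur–Goodman theorem. It needs equal counts only for the two arms being compared, and only at the moment of comparison. The Ladder uses this freedom to lead every arm, along a safe sequence, to the same output.

## 4 Beyond fixed-time guarantees

In this section $e_t^\star$ is the oracle error of the base sampling rule run alone.

**Theorem 4.** *Let $b(t)$ be a deterministic bound on the largest count of the base algorithm after $t$ rounds, and let $n_k=t_k+\sum_{l\le k}b(t_l)$. Both anytime versions are monotone. For all $\mu$, all $\varepsilon\ge0$ and all $n\ge n_k$,*
$$\textbf{[full]}\quad\mathrm{err}(R_n;\mu,\varepsilon)\le e^\star_{t_k}(\mu,\varepsilon),\qquad\textbf{[lazy]}\quad\mathrm{err}(R_n;\mu,\varepsilon)\le\mathrm{err}(\hat\imath_{t_k};\mu,\varepsilon).$$

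We can always take $b(t)=t$ and $t_k=2^k$, so that $n_k<3t_k$. For every $n\ge3$ the bounds then hold with some $t_k>n/6$. In particular, the full version satisfies
$$\mathrm{err}(R_n;\mu,\varepsilon)\le e^\star_{\lceil n/6\rceil}(\mu,\varepsilon).\tag{3}$$
The scheme of testing an incumbent against a candidate at geometric times is also used in [6]. Comparing at equal total counts is what avoids an additive loss here.

In the setting of Proposition 1, take checkpoints of ratio $r=1+\sqrt{\alpha/(1+\alpha)}$. The factor 6 is then replaced asymptotically by
$$\lim_k\frac{n_{k+1}}{t_k}=r\Big(1+\frac{\alpha r}{r-1}\Big)=\big(\sqrt\alpha+\sqrt{1+\alpha}\big)^2,$$
which tends to 1 as $K\to\infty$.

The lazy version draws samples only when its two candidates differ. This makes it compatible with fixed-confidence optimality.

**Corollary 2.** *Apply the lazy version with $t_k=2^k$ to EB-TC$_{\varepsilon_0}$ on Gaussian arms. If the best arm is unique, the expected number of pulls made by all the Ladders together is at most $1+6\mathbb E[L]<\infty$.*

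*Use IDS, stop when the base algorithm stops, and return its certified arm. This procedure has monotone running recommendations and is $(\varepsilon_0,\delta)$-PAC. It is asymptotically optimal on every instance with a unique best arm.*

**Comparison with the empirical best arm.** For a sequence of recommendations $(J_n)$, define the error exponent
$$\Gamma(J)=\liminf_{n\to\infty}-\tfrac1n\log\mathrm{err}(J_n;\mu,\varepsilon).$$

**Theorem 5.** *Consider Gaussian arms.*

(a) *Suppose that some arm is not $\varepsilon$-good. For any sampling rule that almost surely pulls every arm infinitely often,*
$$\Gamma(\mathrm{EB})\le2\Big/\sum_{j\notin\mathcal I_\varepsilon(\mu)}\Delta_j^{-2}.$$

(b) *Let $m$ arms have mean $0$ and $K-m\ge1$ arms have mean $-\varepsilon_0$, with $m\geq1$ and $\varepsilon=0$. Use EB-TC$_{\varepsilon_0}$ with $\beta=1/2$, and let $R$ be its full anytime version with $t_k=2^k$. Then*
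$$\Gamma(\mathrm{EB})\le\frac{2\varepsilon_0^2}{K-m},\qquad\Gamma(R)\ge\frac{\varepsilon_0^2}{1920}\min\Big\{\frac mK,\frac1m\Big\}.$$

For $K=m^2$, the ratio of the two exponents is at least of order $\sqrt K$.

In [15, Appendix J.2] it is left open whether EB-TC$_{\varepsilon_0}$ gains from having many best arms, as Sequential Halving does [21]. On these instances, Theorem 3 of [15] gives the exponent $\varepsilon_0^2/(200K)$. Part (b) shows that this is tight up to a constant for all $m\le K/2$. A gain is present in the samples, but the EB recommendation does not use it.

**Non-parametric rewards.** A reward $X\in[0,1]$ can be replaced by a Bernoulli variable with parameter $X$, as in [1]. This preserves the means. Theorem 4 then gives monotone algorithms for all bounded instances, with the comparison made against rules that see the binary rewards. Nothing similar is possible for the sub-Gaussian class studied in [15].

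**Theorem 6.** *Fix any algorithm and two times $n<n'$. Suppose that, on every instance of finitely supported 1-sub-Gaussian distributions, the simple regret at $n'$ is at most that at $n$. Then the recommendations at $n$ and $n'$ have the same law on every finitely supported instance. The same holds with the probability of $0$-error in place of the simple regret.*

An algorithm that is monotone on this class from some fixed time on therefore learns nothing more about Bernoulli instances after that time. It cannot be consistent.

## 5 Perspectives

Although sampling rules face trade-offs between instances, the recommendation admits a uniformly best choice, at a cost of $D_n$ further pulls. The same construction gives anytime algorithms whose error never increases.

Three questions remain open. We do not know the best constant in (3), and Theorem 3 only gives a lower bound of 2 for procedures that first collect the base samples. We do not know the exact cost of the averaged guarantee (2) for $K\ge3$ Gaussian arms. Finally, Theorem 6 shows that EB-TC$_{\varepsilon_0}$ itself is not monotone on the sub-Gaussian class, but does not decide whether it is monotone on Gaussian arms.

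## A Outline

- Appendix B proves Lemma 2, Theorems 1 and 4, and Corollary 2.
- Appendix C proves the lower bounds.
- Appendix D proves Proposition 1 and Theorem 5.
- Appendix E proves Theorem 6.

## B Analysis of the Ladder

### B.1 Proof of Lemma 2

The choices of the algorithm do not depend on $\theta$ given the past. The posterior is therefore proportional to $\ell_n(\theta)\Pi(d\theta)$, where
$$\ell_n(\theta)=\exp\Big(\sum_k\big[\eta(\theta_k)S_{n,k}-N_{n,k}\psi(\theta_k)\big]\Big).$$
Let $j\succeq_n i$, and let $\theta^{ij}$ be $\theta$ with coordinates $i$ and $j$ exchanged. Let $E$ be the set of $\theta$ for which $i$ is $\varepsilon$-good and $j$ is not. The exchange preserves $\Pi$ and maps $E$ onto the set where $j$ is $\varepsilon$-good and $i$ is not. Hence $p_n(j)-p_n(i)$ is a positive multiple of
$$\int_E\big(\ell_n(\theta)-\ell_n(\theta^{ij})\big)\,\Pi(d\theta).$$
On $E$ we have $\theta_i>\theta_j$. Since the two counts are equal,
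$$\ell_n(\theta)/\ell_n(\theta^{ij})=\exp\big((\eta(\theta_i)-\eta(\theta_j))(S_{n,i}-S_{n,j})\big)\le1.$$
This proves the first statement.

For each fixed $i$, the process $p_n(i)$ is a martingale. If $(R_n)$ is safe, then
$$\mathbb E[p_{n+1}(R_{n+1})\mid\mathcal F_n]\le\mathbb E[p_{n+1}(R_n)\mid\mathcal F_n]=p_n(R_n).\qquad\square$$

### B.2 Proof of Theorem 1

Condition on $\mathcal F_n$ and fix $i\in A$. Place a marker on $i$. Whenever the marked arm takes part in a duel, move the marker to the winner. From its first duel on, the marker stays with the holder. Every arm of $A$ takes part in a duel unless $A$ is a singleton, so the marker ends on $J$.

For $t\ge n$, let $M_t$ be the marked arm after $t$ pulls and the duels that precede the next pull. After the Ladder ends, continue sampling arbitrarily and set $M_t=J$.

The winner of a duel has the same count as the loser and at least the same sum. By transitivity, $M_n\succeq_ni$ and $(M_t)_{t\ge n}$ is safe. Since $M_{2n}=J$, Lemma 2 gives
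$$\mathbb P_\Pi\big(J\notin\mathcal I_\varepsilon(\theta)\mid\mathcal F_n\big)=\mathbb E[p_{2n}(M_{2n})\mid\mathcal F_n]\le p_n(M_n)\le p_n(i).$$
The Ladder does not depend on the marked arm, so we may minimize over $i\in A$. This proves (1). For a stopping time $\tau$, apply the result on each event $\{\tau=n\}$. Taking expectations under $\Pi_\mu$ gives (2). $\square$

### B.3 Proof of Theorem 4

The recommendation changes only to the winner of a duel in which it takes part. So $(R_n)$ is safe, and $\mathrm{err}(R_n;\mu,\varepsilon)=\mathbb E[p_n(R_n)]$ is non-increasing by Lemma 2.

Let Ladder $k$ start after $\sigma_k$ actual pulls, end after $\sigma_k'$ actual pulls, and output $J_k$. Both times are stopping times.

A Ladder never raises the largest count. The base algorithm triggers an actual pull of an arm only when it has used all stored rewards of that arm. By induction, the largest actual count equals the largest count of the base algorithm. Ladder $l$ thus makes at most $b(t_l)$ pulls, and $\sigma_k'\le n_k$.

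We have $R_{\sigma_k'}\succeq_{\sigma_k'}J_k$. For $n\ge n_k$, optional stopping and Theorem 1 give
$$\mathrm{err}(R_n;\mu,\varepsilon)\le\mathrm{err}(J_k;\mu,\varepsilon)\le\mathbb E\Big[\min_{i\in A_k}p_{\sigma_k}(i)\Big].\tag{4}$$
The right-hand side is at most the error of any $\mathcal F_{\sigma_k}$-measurable arm with values in $A_k$. The first $t_k$ rounds of the base algorithm are known at time $\sigma_k$. We may therefore use its oracle recommendation in the full version, and $\hat\imath_{t_k}$ in the lazy version. $\square$

### B.4 Proof of Corollary 2

Let $q_k=\mathrm{err}(\hat\imath_{2^k};\mu,0)$, so that $q_k\le\mathbb P(L\ge2^k)$. During initialization, take the EB arm among those already pulled.

Ladder $k$ makes at most $2^k$ pulls. For $k\ge1$, it makes none if $J_{k-1}=\hat\imath_{2^k}$. The best arm is unique, so by (4) these two arms differ with probability at most $q_{k-1}+q_k$. The expected total cost is at most
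$$1+\sum_{k\ge1}2^k(q_{k-1}+q_k)\le1+3\,\mathbb E\sum_{k:\,2^k\le L}2^k\le1+6\,\mathbb E[L].$$
This is finite by Lemma 1(b), applied to each permutation of $\mu$, and it does not depend on $\delta$.

The number of actual pulls at stopping is at most $\tau_\delta$ plus the total cost. Lemma 1(c) and Theorem 4 conclude the proof. $\square$

## C Lower bounds

### C.1 Proof of Theorem 2 and Corollary 1

Assume $D_n>0$ and write $N^+=\max_iN_{n,i}$. Under the prior $\Pi_{(0,\Delta,\dots,\Delta)}$, let $\pi_\Delta(i)$ be the posterior probability that $i$ is the arm of mean $0$. The log-likelihood of this hypothesis is $\sum_{j\ne i}(\Delta S_{n,j}-N_{n,j}\Delta^2/2)$. The history is fixed, so as $|\Delta|\to\infty$,
$$\log\pi_\Delta(i)=-(N^++0-N_{n,i})\Delta^2/2+O(|\Delta|).\tag{5}$$
Let $Q_\theta$ be the law of the completion, started at this history, under $\theta$. These laws are mutually absolutely continuous.

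**Step 1.** We show that $Q_0(J=r)>0$ for some arm $r$ with $N_{n,r}=N^+$.

Otherwise the completion never outputs a most sampled arm, under any $\theta$. Let $\Delta\to-\infty$, so that the arm of mean $0$ is the unique best arm. By (5), the conditional probability that the completion finds it tends to $0$. But (1) requires this probability to be at least $\max_i\pi_\Delta(i)\ge1/K$, a contradiction.

**Step 2.** Let $\Delta\to+\infty$, so that the arm of mean $0$ is the only wrong answer. Let $E$ be the event that $J=r$ and all new rewards lie in $[-M,M]$. Choose $M$ so that $Q_0(E)>0$.

Let $\theta$ have coordinate $0$ at $r$ and $\Delta$ elsewhere. On $E$,
$$dQ_\theta/dQ_0\ge\exp\big(-x(\Delta^2/2+M\Delta)\big).$$
The conditional error of the completion is therefore at least
$$\pi_\Delta(r)\,Q_\theta(E)\ge\exp\big(-x\Delta^2/2-O(\Delta)\big).$$
By (1) and (5), it is at most $\min_i\pi_\Delta(i)=\exp(-D_n\Delta^2/2+O(\Delta))$. Hence $x\ge D_n$. $\square$

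For Corollary 1, suppose that an $\mathcal F_n$-measurable arm $\hat\imath$ satisfies (2). Then $p_n(\hat\imath)=\min_ip_n(i)$ almost surely under each $\Pi_\mu$. Theorem 2 uses countably many priors, whose laws on $\mathcal F_n$ have the same null sets. It therefore applies with $x=0$ at almost every history, and gives $D_n=0$. The converse is Theorem 1. $\square$

### C.2 Proof of Theorem 3

Let $\mathrm{kl}$ be the Bernoulli relative entropy. Fix $\lambda\in(0,1/2)$, then $b\in(0,\lambda)$ so small that $w_1\mathrm{kl}(\lambda,b)>\log2$. Set
$$\theta=(1/2,\dots,1/2,b),\qquad\theta'=(b/2,\dots,b/2,b).$$

Consider the rule that recommends an arm with empirical mean at least $\lambda$ if there is one, and arm 1 otherwise. Under a permutation of $\theta$, it can fail in only two ways:

- the arm of mean $b$ has empirical mean at least $\lambda$;
- arm 1 has mean $b$ and all other empirical means are below $\lambda$.

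Chernoff's bound and $\mathrm{kl}(\lambda,1/2)\le\log2$ give
$$e_n^\star(\theta,0)\le\exp\big(-n(1-w_1)\mathrm{kl}(\lambda,1/2)+o(n)\big).$$
Also $e_n^\star(\theta',0)\to0$, because the EB arm is consistent. By (2), the output $J_n$ satisfies
$$\mathbb P_\theta(J_n=K)\le Ke_n^\star(\theta,0),\qquad\mathbb P_{\theta'}(J_n=K)\to1.$$

The two vectors agree on arm $K$, and $\mathrm{kl}(b/2,1/2)\le\log2$. The chain rule and data processing, as in [16, Lemma 1], give
$$(n-N_{n,K}+x_n)\log2\ge\mathrm{KL}(\mathbb P_{\theta'},\mathbb P_\theta)\ge\mathbb P_{\theta'}(J_n=K)\log\frac1{\mathbb P_\theta(J_n=K)}-\log2.\tag{6}$$
Therefore
$$1-w_K+\liminf_n x_n/n\ge(1-w_1)\,\mathrm{kl}(\lambda,1/2)/\log2.$$
Letting $\lambda\to0$ proves the theorem. $\square$

### C.3 Two Gaussian arms

Let the deterministic counts be $(1-y)n$ and $yn$, with $y\ge1/2$, and let the gap be $\Delta>\varepsilon$. Write $\Phi$ for the standard normal distribution function. The oracle tests two Gaussian vectors at distance $\Delta\sqrt n$, so its error is $\Phi(-\Delta\sqrt n/2)$.

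With counts $M_1,M_2$, the EB arm has error $\Phi(-\Delta/\sqrt{1/M_1+1/M_2})$. It thus satisfies (2) after
$$\Big\lceil n\,\frac{(2y-1)^2}{4y-1}\Big\rceil\le\lceil n/3\rceil$$
further pulls of arm 1.

Conversely, take $y=1$, $\theta=(3/4,-1/4)$ and $\theta'=(0,\gamma)$ with $0<\gamma\le1/2$. By (2), $\mathbb P_\theta(J_n=2)\le2e^{-n/8}$ and $\mathbb P_{\theta'}(J_n=2)\to1$. The argument of (6) gives
$$\tfrac9{32}x_n+\tfrac n2(1/4+\gamma)^2\ge n/8-o(n).$$
Letting $\gamma\to0$ yields $\liminf x_n/n\ge1/3$.

## D Results on EB-TC$_{\varepsilon_0}$

### D.1 Proof of Proposition 1

The claim is immediate for $n\le K$. In a round $t>K$, let $h_t=N_BN_C/(N_B+N_C)$, with counts taken before the pull. Let $j$ be a least sampled arm.

If $j=B$, then $h_t\le N_j$. Otherwise, the index of $C$ is at least $\varepsilon_0\sqrt{h_t}$, and it is at most the index of $j$, which is at most $(1+\varepsilon_0)\sqrt{N_j}$. In both cases,
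$$h_t\le(1+1/\varepsilon_0)^2(t-1)/K.$$

With the IDS proportion, round $t$ increases $\sum_iN_i^2$ by
$$2N_{I_t}+1=4h_t+2d_t(N_C-N_B)+1.$$

Fix an ordered pair $(i,j)$, and let $\mathcal T$ be the set of rounds $t\le n$ in which it is selected. For $k\in\{i,j\}$,
$$\sum_{t\in\mathcal T}d_tN_{t-1,k}=\sum_{s=1}^{N_{n,k}}\ \sum_{t\in\mathcal T:\,N_{t-1,k}\ge s}d_t.$$
Each inner sum runs over a final segment of $\mathcal T$. By Lemma 1(a), its absolute value is at most $3/2$. Summing over pairs gives
$$2\sum_td_t(N_C-N_B)\le3\sum_{i\ne j}(N_{n,i}+N_{n,j})=6(K-1)n.$$
Hence $\sum_iN_{n,i}^2\le\alpha^2n^2+6Kn$, and the claim follows. $\square$

### D.2 Proof of Theorem 5(a)

It suffices to work under one fixed ordering $\theta=\mu$. Call an arm *bad* if it is not $\varepsilon$-good, and let $H=\sum_{j\text{ bad}}\Delta_j^{-2}$. Fix $\gamma>0$. For a time $t$ and a bad arm $j$, let $s_j=\lceil t/(H\Delta_j^2)\rceil$. Since $\sum_js_j\ge t$, some bad arm has $N_{t,j}\le s_j$.

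Let $G_t$ be the event that both of the following hold:

- every $\varepsilon$-good arm $i$ has been pulled by time $t$, and $\bar X_{i,s}<\max_k\mu_k+\gamma$ for all $s\ge N_{t,i}$;
- every bad arm $j$ has $\bar X_{j,s_j}\ge\mu_j-\gamma$.

All counts diverge, so $\mathbb P(G_t)\to1$ by the strong law of large numbers. For large $t$ there is thus a bad arm $j=j(t)$ such that $G=G_t\cap\{N_{t,j}\le s_j\}$ has probability at least $1/(2K)$.

The event $G$ does not depend on the rewards $X_{j,s}$ with $s>s_j$. It is therefore independent of the event $F$ that $X_{j,s_j+1},\dots,X_{j,2s_j}$ have average at least $\mu_j+2\Delta_j+3\gamma$.

On $G\cap F$ we have $\bar X_{j,2s_j}\ge\max_k\mu_k+\gamma$. Arm $j$ reaches count $2s_j$ at some time $n>t$, and the EB arm is bad at that time. The Gaussian tail estimate gives
$$\sum_{n>t}\mathbb P(\text{the EB arm is bad at }n)\ge\frac{\mathbb P(F)}{2K}\ge\exp\Big(-\frac t{2H}\max_{j\text{ bad}}(2+3\gamma/\Delta_j)^2-o(t)\Big).$$
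If $\Gamma(\mathrm{EB})>c>0$, the left-hand side is $O(e^{-ct})$. Letting $t\to\infty$ and then $\gamma\to0$ gives $c\le2/H$. $\square$

### D.3 Proof of Theorem 5(b)

With $\beta=1/2$, Lemma 1(a) shows that an arm selected $T$ times as leader or challenger has been pulled at least $T/2-3(K-1)/2$ times. This gives the following fact.

**(F)** For any $a\ge0$, a given arm is leader or challenger in at most $2a+3K$ rounds that begin with its count at most $a$.

**The EB arm.** Almost surely all running averages are bounded. Suppose that some arm $j$ is pulled finitely often. In each round, either $j$ is the leader or its index is bounded. The index of the challenger is at least $\varepsilon_0\sqrt{\min\{N_B,N_C\}/2}$. So $\min\{N_B,N_C\}$ is bounded over all rounds, which contradicts (F). Part (a) therefore applies and gives the first bound.

**The oracle.** We bound the error of the rule that recommends the most frequent leader over the rounds in $(n/2,n]$. Fix an ordering $\theta$ of the means, and let
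$$Z_i=\max_{1\le s\le n}\frac{s(\bar X_{i,s}-\theta_i)^2}{\varepsilon_0^2},\qquad\gamma=\frac1{160}\min\Big\{\frac mK,\frac1m\Big\},\qquad a=\frac n{5K}.$$
A union bound over the maximizing counts gives
$$\mathbb P_\theta\Big(\sum_iZ_i>\gamma n\Big)\le n^K\,\mathbb P(\chi_K^2>\varepsilon_0^2\gamma n)=\exp\big(-\varepsilon_0^2\gamma n/2+o(n)\big).$$
Assume from now on that $\sum_iZ_i\le\gamma n$ and that $n$ is large. We show that the rule is correct.

Call a round *misleading* if the empirical mean of the leader exceeds its true mean by at least $\varepsilon_0/2$. In such a round $N_B\le4Z_B$. By (F), at most $8\gamma n+3K^2$ of the first $n$ rounds are misleading.

Again by (F), at most $2n/5+3K^2$ rounds have $\min\{N_B,N_C\}\le a$. Since $8\gamma+2/5\le0.45$, some round $u\in(K,n/2]$ is not misleading and has $\min\{N_B,N_C\}>a$.

Choose a best arm $i$ with $Z_i\le\gamma n/m\le a/32$. We claim that $N_i\ge a/8$ in round $u$. This is clear if $i$ is the leader. Otherwise $\hat\mu_B<\varepsilon_0/2$, and comparing the indices of $C$ and $i$ gives
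$$\varepsilon_0\sqrt{a/2}\le(\hat\mu_B-\hat\mu_i+\varepsilon_0)\sqrt{N_i}\le\tfrac32\varepsilon_0\sqrt{N_i}+\varepsilon_0\sqrt{a/32},$$
which proves the claim.

From round $u$ to round $n$, we therefore have $\hat\mu_i\ge-\varepsilon_0\sqrt{Z_i/N_i}\ge-\varepsilon_0/2$. Every round in $(n/2,n]$ with a suboptimal leader is thus misleading. Suboptimal arms lead in at most $n/(20m)+3K^2$ of these rounds, while some best arm leads in at least $(0.45n-3K^2)/m$ of them. The most frequent leader is therefore a best arm.

We have shown that $e_n^\star(\mu,0)\le\exp(-\varepsilon_0^2\gamma n/2+o(n))$. By (3), $\Gamma(R)\ge\varepsilon_0^2\gamma/12$. $\square$

## E Proof of Theorem 6

Here we treat the shuffle as part of the algorithm and use the original labels. For an instance $\nu=(\nu_1,\dots,\nu_K)$, let
$$f_i(\nu)=\mathbb P_\nu(R_{n'}=i)-\mathbb P_\nu(R_n=i),\qquad\text{so that}\qquad\sum_if_i=0.$$

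Fix a finite set $\mathcal X\subset[-M,M]$ containing $0$ and $1$. Let $V$ be the affine space of $K$-tuples of signed measures on $\mathcal X$ with total mass one. Conditioning on the array $(X_{i,s})_{i\le K,\,s\le n'}$ shows that $f_i$ is a polynomial in the weights of $\nu$. It therefore extends to a polynomial on $V$. Let $V_0\subset V$ be the affine subspace where all $K$ means are equal.

**Step 1: an open set of sub-Gaussian instances.** Let $Y$ take values in $\mathcal X$ with $\mathbb P(Y\ne0)<q$, and let $\Lambda(s)=\log\mathbb Ee^{s(Y-\mathbb EY)}$.

For $|s|\ge4M$, we have $\Lambda(s)\le2M|s|\le s^2/2$. For $|s|\le4M$,
$$\Lambda''(s)\le\frac{\mathbb E[Y^2e^{sY}]}{\mathbb E[e^{sY}]}\le\frac{M^2q\,e^{4M^2}}{1-q}\le1$$
if $q$ is small enough. Since $\Lambda(0)=\Lambda'(0)=0$, the variable $Y$ is then 1-sub-Gaussian.

Let $U\subset V$ consist of the tuples with positive weights in which each arm has mass less than $q$ outside $0$. This set is open, meets $V_0$, and contains only 1-sub-Gaussian instances.

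**Step 2: each $f_i$ vanishes on $V_0$.** Let $\nu\in U\cap V_0$. Obtain $\nu'\in U$ by moving a small mass $\gamma>0$ from $0$ to $1$ in arm $i$. Then $i$ is the unique best arm of $\nu'$, and all other gaps equal $\gamma$.

Between times $n$ and $n'$, the simple regret on $\nu'$ decreases by $\gamma f_i(\nu')$, and the probability of $0$-error decreases by $f_i(\nu')$. Either hypothesis gives $f_i(\nu')\ge0$. Letting $\gamma\to0$ gives $f_i(\nu)\ge0$ for every $i$. These numbers sum to zero, so they all vanish.

The polynomial $f_i$ thus vanishes on a nonempty relatively open subset of $V_0$, and hence on all of $V_0$. Since $\mathcal X$ was arbitrary, $f_i$ vanishes on every finitely supported instance with equal means, sub-Gaussian or not.

**Step 3: equal means are dense.** We use the perturbation of Bahadur and Savage [4]. Let $\nu$ be any finitely supported instance, with means $\mu$. For $\gamma\in(0,1)$, set
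$$\nu_j^\gamma=(1-\gamma)\nu_j+\gamma\,\delta_{-(1-\gamma)\mu_j/\gamma}.$$
All these distributions have mean zero, so $f_i(\nu^\gamma)=0$ by Step 2. The first $n'$ rounds under $\nu$ and $\nu^\gamma$ can be coupled to agree with probability at least $1-n'\gamma$. Hence $|f_i(\nu)|\le2n'\gamma$. Letting $\gamma\to0$ gives $f_i(\nu)=0$. $\square$
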